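# Arbitrary dwell times from almost every initial state in confined flocking of Lagrangian systems with periodic inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how rarely velocities can be broadcast under the event-triggered flocking law of Aranda-Escolástico, Colombo and Guinaldo. The unknown inertia matrices are assumed constant or periodic, and broadcast velocities are rounded, as finely as desired. We construct a triggering rule that achieves stable flocking with any prescribed sequence of minimum inter-event times bounded away from zero. It works from almost every initial state satisfying a confinement condition. The condition is automatic for superlinear potentials, and otherwise restricts the initial energy or the gain.

The rule uses network-wide information. For superlinear potentials, we implement it with packets between neighbours, of unrestricted size, that obey the same dwell times. Long dwell times have a price. For simultaneous broadcasts on a one-dimensional star with $p$ leaves, gain $\beta\ge200$ and dwell time at least one, the number of admissible inter-event times needed to cover a range of masses lies between $(\beta/(22\ln\beta))^p$ and $(77\beta)^p$.

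**Index terms:** event-triggered control, flocking, Lagrangian systems, dwell time, Poincaré recurrence.

## I. Introduction

A flock stays together, avoids collisions and moves with a common velocity [1]. The standard controller for this task adds a velocity consensus term to the gradient of a pair potential [2]. Relative positions can usually be sensed, whereas the velocities of other agents have to be communicated.

Aranda-Escolástico, Colombo and Guinaldo [3] therefore let the potential of a Lagrangian flock act continuously and hold the velocities constant between broadcasts. Their trigger needs no model parameters, and they state that it avoids Zeno behaviour. As Section V shows, that statement fails on an open set of initial states of two agents on a line. This leaves open which minimum inter-event time, or *dwell time*, their control law can support.

A dwell time is a stronger guarantee than the absence of Zeno behaviour [4]. For Euler–Lagrange agents, the model-independent triggers of [5] bound the inter-event times from below on each finite horizon. For single integrators, a dwell time can be designed up to a limit set by the graph [6]. For a fixed nonlinear controller, the standard guarantees give a period or dwell time below a model-dependent bound [7], [8]. For unknown linear plants, the period can be shortened until it is small enough [9]. Linear oscillators with sampled velocity coupling, studied for example in [10], are special: their sampled dynamics depend on the period only through a phase, so long periods can be tuned to known frequencies. We know of no result that gives an arbitrary dwell time to a fixed flocking law with unknown nonlinear dynamics.

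Our main contribution is to show that the law of [3] has no finite limit on its dwell time. This holds for constant or periodic inertia, rounded broadcasts, and almost every confined initial state (Theorem 1). The graph, the dimension and the prescribed dwell times are arbitrary. The number of broadcasts can then grow more slowly than any given unbounded function (Corollary 1). Theorem 2 gives a distributed implementation for superlinear potentials, or under known model bounds. Theorem 3 shows, on a star with simultaneous broadcasts, that long dwell times require exponentially many choices of inter-event time.

The mechanism is that a held velocity exerts a constant force. Between events the flock is therefore Hamiltonian, and it returns close to states that it has already visited. A favourable moment for a broadcast can be skipped, because it will come again.

Poincaré recurrence was used in this spirit to prove controllability [11]. We also borrow Lyapunov decrease at event times only [12], an adaptive weight like that of [13], forecasting by analogues [14], and the volume counting behind data-rate theorems [15].

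Section II formulates the problem. Section III constructs the rule and its implementation, Section IV proves the lower bound, and Section V compares the two triggers on an example.

## II. Background and problem formulation

### A. Graph theory

Let $\mathbb G=(\mathcal N,\mathcal E)$ be a connected undirected graph with $n\ge2$ nodes and neighbour sets $\mathcal N_i$. Let $\mathcal L$ be the Kronecker product of its Laplacian with $I_d$. For $x\in\mathbb R^{nd}$ we use the seminorm
$$\|x\|_{\mathcal L}^2=x^\top\mathcal Lx=\sum_{\{i,j\}\in\mathcal E}\|x_i-x_j\|^2 .$$

### B. Agent dynamics

Agent $i$ has position $q_i\in\mathbb R^d$, velocity $v_i=\dot q_i$ and kinetic energy $\frac12v_i^\top M_i(q_i)v_i$. Its own potential energy is compensated, as in [3]. With a common gain $\beta>0$, the Euler–Lagrange equations under the law of [3] are
$$M_i(q_i)\dot v_i+C_i(q_i,v_i)v_i=-\sum_{j\in\mathcal N_i}\nabla_{q_i}V_{ij}(\|q_i-q_j\|)-\beta\sum_{j\in\mathcal N_i}(\hat v_i-\hat v_j),\tag{1}$$
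where $\hat v_i$ is the last value broadcast by agent $i$. We assume the following.

- **(P)** Each $M_i$ is smooth, symmetric, positive definite, and periodic under a full-rank lattice $\Lambda\subset\mathbb R^d$ common to all agents.
- **(V)** Each $V_{ij}=V_{ji}$ is smooth and nonnegative on $(0,\infty)$, and $V_{ij}(r)\to\infty$ as $r\to0$.

Assumption (P) is stronger than the boundedness assumptions of [3]. It covers constant inertias, manipulators with revolute joints, and planar vehicles with added mass. For global results we also use:

- **(G)** $V_{ij}(r)/r\to\infty$ as $r\to\infty$, for every edge.

Let $M=\operatorname{diag}(M_i)$, and define
$$U(q)=\sum_{\{i,j\}\in\mathcal E}V_{ij}(\|q_i-q_j\|),\qquad E=\tfrac12v^\top Mv+U(q).$$
The state space $X$ consists of the pairs $(q,v)$ with $q_i\neq q_j$ on every edge, modulo common translations of all $q_i$ by $\Lambda$. It carries the quotient Euclidean distance. Put
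$$V_\infty=\min_{\{i,j\}\in\mathcal E}\liminf_{r\to\infty}V_{ij}(r).$$
For $e<V_\infty$, the set $\{E\le e\}\subset X$ is compact.

While $\hat v=w$ is held, (1) is the Euler–Lagrange system with potential $U(q)+\beta w^\top\mathcal Lq$. Its flow $\Phi^w_t$ on $X$ preserves the Liouville measure $\det M(q)\,dq\,dv$, and
$$E(t)-E(t')=-\beta w^\top\mathcal L\big(q(t)-q(t')\big).\tag{2}$$

### C. Problem formulation

A solution achieves *stable flocking* if it stays in a compact subset of $X$ and $\|v(t)\|_{\mathcal L}\to0$. Thus velocities remain bounded and align, and neighbours neither collide nor drift apart.

The designer prescribes:

- dwell times $h_k\ge h>0$, which may grow arbitrarily fast;
- positive rational tolerances $\varepsilon_k$ with $\bar\varepsilon=\sum_k\varepsilon_k<\infty$;
- a weight $\gamma>0$.

All agents broadcast at common times $0=t_0<t_1<\cdots$. At $t_k$ they send their rounded velocities, stacked as $w_k$. Any rounding is allowed provided that
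$$w_k\in\mathbb Q^{nd},\qquad \|w_k-v(t_k)\|_{\mathcal L}\le\varepsilon_k .\tag{3}$$
The problem is to achieve stable flocking with $t_{k+1}-t_k\ge h_k$, without knowing the $M_i$.

The held force must not pull the flock apart. Choose $\kappa$ such that $\|v\|_{\mathcal L}^2\le\frac{\kappa^2}{2}v^\top M(q)v$ for all $q,v$, and put
$$D(e)=\sup\{\|q\|_{\mathcal L}:U(q)\le e\},\qquad E_1=E(0)+\bar\varepsilon+\gamma,\qquad R=\kappa\sqrt{E_1}+\bar\varepsilon .$$
The *confinement condition* is:

- **(C)** There is $E_2\in(E_1,V_\infty)$ with $2\beta R\,D(E_2)<E_2-E_1$.

It holds in each of the following cases.

1. Under (G), it holds for every gain and initial state, because $D(e)=o(e)$ as $e\to\infty$.
2. If $E_1<V_\infty$, it holds for all sufficiently small $\beta$.
3. If $V_\infty>0$, it holds for any given $\beta$ when $E_1$ is sufficiently small.

Cases 2 and 3 include the bounded-gradient and finite-range potentials used in [3]. For constant inertias, total momentum is conserved, and $E$ may be measured in any uniformly moving frame.

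## III. Controller design

### A. The triggering rule

Define
$$\psi(r)=\min\{r,1\}^3,\qquad r_k=\|w_k\|_{\mathcal L},\qquad \gamma_k=\frac{\gamma}{1+\sum_{l=0}^k\psi(r_l)} .$$
After the event $t_k$, consider the score
$$S_k(t)=\beta w_k^\top\mathcal L\big(q(t)-q(t_k)\big)+\gamma_k\psi\big(\|v(t)\|_{\mathcal L}\big).$$
By (2), its first term is the energy removed since $t_k$. The second term favours broadcasting when the velocities disagree, so that the next held force can remove more energy.

The score is evaluated at the *ticks* $t_k+j\varepsilon_k$, $j=0,1,\dots$. Write $S_{k,j}$ for its values there. We set $t_{k+1}=t_k+J\varepsilon_k$, where $J$ is the least integer such that $J\varepsilon_k\ge h_k$ and
$$S_{k,J}\ \ge\ \max_{0\le j\le J}S_{k,j}-\varepsilon_k .\tag{4}$$
In words, the agents wait out the dwell time and broadcast when the score is next close to its record. The rule uses neither the inertias nor the potentials.

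The first lemma ensures that records are approached again.

**Lemma 1.** *Assume (P) and (V). There is a null set $Z\subset X$ with the following property. Let $x$ be reached from an initial state outside $Z$ by holding finitely many rational vectors, possibly none, for rational lengths of time. Then:*

*(a) $\|v\|_{\mathcal L}>0$ at $x$.*

*(b) Let $w\in\mathbb Q^{nd}$ and $\varepsilon\in\mathbb Q_{>0}$. If the forward $\Phi^w$-orbit of $x$ stays in a compact set, then each point $x_j=\Phi^w_{j\varepsilon}(x)$ is a limit of points $x_J$ with $J\to\infty$.*

*Proof.* Fix $w$, $\varepsilon$ and a member $K$ of a countable compact exhaustion of $X$. Let $B$ be the set of points whose forward orbit stays in $K$. It is compact, and $f=\Phi^w_\varepsilon$ maps it injectively into itself, preserving measure.

Let $O$ be open, and let $N$ be the set of points of $O\cap B$ that never return to $O$ under $f$. The sets $f^j(N)\subset B$ are disjoint and have equal measure, so $N$ is null. Letting $O$ range over a countable base shows that almost every point of $B$ is a limit of its own iterates, with indices tending to infinity. By continuity, the same is true of each iterate of such a point.

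Let $Z_0$ be the union of these exceptional sets over all $w,\varepsilon,K$, together with the null set $\{\|v\|_{\mathcal L}=0\}$. There are countably many finite compositions of maps $\Phi^w_t$ with rational $w$ and $t$, including the identity. Each is a diffeomorphism between open subsets of $X$. Take $Z$ to be the union of the preimages of $Z_0$ under these compositions. ∎

**Theorem 1.** *Assume (P) and (V), and let the broadcasts satisfy (3). For almost every initial state satisfying (C), the rule (4) generates infinitely many events with $t_{k+1}-t_k\ge h_k$, and (1) achieves stable flocking. Moreover, $E(t)\le E_2$ for all $t$, and $\|w_k\|_{\mathcal L}\to0$. If the inertias are constant, then also $\nabla U(q(t))\to0$.*

*In particular, under (G) these conclusions hold for every gain and almost every initial state.*

*Proof.* Take an initial state outside $Z$. Write $D=D(E_2)$ and
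$$a_k=\|v(t_k)\|_{\mathcal L},\qquad W_k=E(t_k)-\gamma_k\psi(a_k),\qquad \delta_k=\varepsilon_k+\gamma_k-\gamma_{k+1}.$$
The sequence $\gamma_k$ is nonincreasing, so $\delta_k\ge0$ and $\sum_k\delta_k<\infty$.

*Step 1: every event occurs and the energy stays bounded.* We prove by induction that $t_k$ exists and $E(t_k)\le E_1$. This is clear for $k=0$.

Suppose it holds up to $k$. Then $r_k\le R$. While $w_k$ is held and $E\le E_2$, equation (2) and (C) give
$$|E(t)-E(t_k)|\le2\beta r_kD<E_2-E_1 .$$
Hence the whole forward $\Phi^{w_k}$-orbit stays in the compact set $\{E\le E_2\}$.

The supremum $S^*$ of the scores at all ticks of this orbit is therefore finite. Choose $j$ with $S_{k,j}>S^*-\varepsilon_k$. The score is a continuous function of the state, so Lemma 1 gives arbitrarily large $J$ with $S_{k,J}>S^*-\varepsilon_k$. Such $J$ satisfy (4), and $t_{k+1}$ exists.

By (2),
$$E(t)-\gamma_k\psi(\|v(t)\|_{\mathcal L})=E(t_k)-S_k(t).$$
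Since $0\le\psi\le1$, condition (4) implies that at every tick $t\in[t_k,t_{k+1}]$,
$$W_{k+1}\le E(t)-\gamma_k\psi\big(\|v(t)\|_{\mathcal L}\big)+\delta_k .\tag{5}$$
Taking $t=t_k$ gives $W_{k+1}\le W_k+\delta_k$. Summing over the events so far,
$$E(t_{k+1})\le W_{k+1}+\gamma_{k+1}\le W_0+\bar\varepsilon+\gamma_0\le E_1 .$$
This completes the induction. Since $t_k\ge kh$, the solution exists for all time and stays in $\{E\le E_2\}$.

*Step 2: each broadcast removes energy.* By compactness and $r_k\le R$, there is $A$ with $\|\dot v\|_{\mathcal L}\le A$ between events. Enlarge $A$ so that $R/A\le h$.

Let $\tau$ be the largest nonnegative multiple of $\varepsilon_k$ not exceeding $r_k/A$. Then $t_k+\tau$ is a tick in $[t_k,t_{k+1}]$. By (3) and Taylor's formula,
$$
\begin{aligned}
w_k^\top\mathcal L\big(q(t_k+\tau)-q(t_k)\big)
&\ge\tau r_k^2-\tau r_k\varepsilon_k-\tfrac12Ar_k\tau^2\\
&\ge\tfrac12\tau r_k^2-hR\varepsilon_k\\
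&\ge\frac{r_k^3}{2A}-\Big(\frac{R^2}{2}+hR\Big)\varepsilon_k .
\end{aligned}
$$
Apply (5) at this tick and use (2). We have $r_k^3\ge\psi(r_k)$, and $\psi(a_k)\le\psi(r_k)+3\varepsilon_k$ because $\psi$ is 3-Lipschitz. Thus, for a constant $c$ independent of $k$,
$$W_{k+1}\le W_k-\Big(\frac{\beta}{2A}-\gamma_k\Big)\psi(r_k)+c\,\varepsilon_k+\delta_k .\tag{6}$$

Suppose that $\sum_k\psi(r_k)=\infty$. Then $\gamma_k\to0$, and (6) forces $W_k\to-\infty$. This contradicts $W_k\ge-\gamma$. The sum is therefore finite, and
$$r_k\to0,\qquad a_k\to0,\qquad \inf_k\gamma_k>0 .$$

*Step 3: the velocities also align between events.* At every tick $t\in[t_k,t_{k+1}]$, condition (4) gives
$$\gamma_k\psi\big(\|v(t)\|_{\mathcal L}\big)\le\gamma_k\psi(a_{k+1})+2\beta Dr_k+\varepsilon_k .$$
The right side tends to zero, and $\gamma_k$ is bounded away from zero. Between ticks, $\|v\|_{\mathcal L}$ changes by at most $A\varepsilon_k$. Hence $\|v(t)\|_{\mathcal L}\to0$.

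Finally, let the inertias be constant. Conservation of momentum and alignment imply that $v(t)$ converges. Integrating (1) over $[t,t+1]$ gives $\int_t^{t+1}\nabla U(q(s))\,ds\to0$. The relative positions change by $o(1)$ over this interval, so $\nabla U(q(t))\to0$. ∎

**Corollary 1.** *Assume (P), (V) and (G).*

*(a) Let $\phi:[0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. With rounded broadcasts, stable flocking can be achieved from almost every initial state with at most $\phi(T)$ events in $[0,T]$, for every $T$.*

*(b) From almost every initial state, no schedule with rational event times and rational broadcast values achieves stable flocking with finitely many broadcasts. This includes asynchronous schedules.*

*Proof.* For (a), choose $h_k\ge1$ with $\phi(h_k)\ge k+2$. If $t_{k+1}\le T$, then $h_k\le T$ and $k+2\le\phi(T)$.

For (b), stable flocking would keep the orbit after the last broadcast in a compact set. By Lemma 1, this orbit returns arbitrarily close to a state with $\|v\|_{\mathcal L}>0$ at arbitrarily late times, a contradiction. ∎

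**Remark 1.** The rounding is not an extra control input. The set $Z$ does not depend on it, so the theorem holds even if the rounding errors are chosen adversarially.

Rounding serves only to make the family of held flows countable. With exact broadcasts, the pair consisting of the state and the held value lies in a null subset of $X\times\mathbb R^{nd}$, about which Poincaré's theorem says nothing. The proof still applies whenever the visited states are recurrent, as in Section V. We have not proved the exact case in general.

**Remark 2.** Exact simultaneous broadcasts cannot attain long dwell times without some confinement. Take two unit masses in the plane and a potential that is constant beyond a finite range. Suppose the initial line of relative motion misses that range. The relative position stays on this line, and the relative velocity $u$ satisfies
$$u(t_{k+1})=\big(1-2\beta(t_{k+1}-t_k)\big)u(t_k).$$
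Every such schedule with gaps larger than $1/\beta$ therefore fails, on an open set of initial states.

### B. Distributed implementation

Condition (4) involves the current state of the whole network. Recurrence also removes the need for current information. If a delayed state is very close to an earlier one, what followed the earlier state predicts the present.

Let $\mathcal M_\mu$ be the class of inertias satisfying (P) with $\mu^{-1}I\le M_i\le\mu I$, and with first and second partial derivatives bounded by $\mu$. Every model satisfying (P) lies in $\mathcal M_\mu$ for all large $\mu$.

Suppose the agents share a clock and know the graph, the potentials, $\Lambda$, the design parameters and the rounding maps. Each measures its own velocity, the relative positions of its neighbours, and its own position modulo $\Lambda$.

**Theorem 2.** *Assume (P), (V), (3) and the information just described. Suppose that either*

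*(a) (G) holds, or*

*(b) the initial states considered satisfy (C) with a known $E_2$, and the model lies in a known class $\mathcal M_\mu$.*

*Then there is a protocol under which (1) achieves stable flocking from almost every such initial state. Agents transmit only to their neighbours. Any two transmissions by one agent in $[t_k,t_{k+1}]$, whether velocity broadcasts or relay packets, are at least $h_k$ apart.*

*Proof.* Fix $k$. Let $x_j$ be the state at tick $j$, and put $b=\lceil(n+1)h_k/\varepsilon_k\rceil$.

*A forecast tolerance.* In case (a), put $\mu=k+1$ and let $K\subset X$ be the set
$$\frac{\|v\|^2}{2\mu}+U(q)+\beta w_k^\top\mathcal Lq\ \le\ \frac{\mu\|v(t_k)\|^2}{2}+U(q(t_k))+\beta w_k^\top\mathcal Lq(t_k).$$
It is compact by (G). By (2), it contains the forward $\Phi^{w_k}$-orbit of $x_0$ for every model in $\mathcal M_\mu$. In case (b), take $K=\{U\le E_2,\ \|v\|^2\le2\mu E_2\}$.

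On a neighbourhood of $K$, the vector fields of all models in $\mathcal M_\mu$ have a common Lipschitz bound. The score is also a Lipschitz function of the state. Gronwall's inequality therefore gives $\eta_k>0$ with the following property. For any model in $\mathcal M_\mu$, two trajectories that stay in $K$ and start within distance $\eta_k$ have scores within $\varepsilon_k/3$ for a time $b\varepsilon_k$. This $\eta_k$ depends only on $x_0$ and data known to the agents.

*The rule.* Set $t_{k+1}=t_k+J\varepsilon_k$, where $J$ is the least integer for which some $I$ with $b\le I\le J-b$ satisfies
$$S_{k,I}\ge S'-\frac{\varepsilon_k}{3},\qquad \operatorname{dist}(x_{J-b},x_{I-b})\le\eta_k,\qquad\text{where } S'=\max_{0\le j\le J-b}S_{k,j}.\tag{7}$$
This test uses only $x_0,\dots,x_{J-b}$. Since $J\ge2b$, we have $t_{k+1}-t_k\ge h_k$.

If the held orbit stays in a compact set, such a $J$ exists. Indeed, Lemma 1 gives $I\ge b$ whose score is within $\varepsilon_k/3$ of the supremum over all ticks. It then gives arbitrarily large $J$ with $x_{J-b}$ within $\eta_k$ of $x_{I-b}$.

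*Convergence.* Suppose the true model lies in $\mathcal M_\mu$ and the orbit stays in $K$. Then
$$|S_{k,J-b+l}-S_{k,I-b+l}|\le\varepsilon_k/3,\qquad 0\le l\le b .$$
All the indices $I-b+l$ are at most $J-b$. Hence
$$S_{k,J}\ge S'-2\varepsilon_k/3,\qquad \max_{j\le J}S_{k,j}\le S'+\varepsilon_k/3,$$
so (4) holds. Apart from the existence of the events, the proof of Theorem 1 uses only (4) and the dwell time. It does not use the minimality of $J$.

In case (a), every held orbit stays in a compact set by (G), so all events occur. Condition (4) holds from some index $k_0$ on. Apply the proof of Theorem 1 from $t_{k_0}$, where (C) is automatic.

In case (b), Step 1 of that proof shows inductively that the orbit stays in $K$. Thus (4) holds for every $k$.

*Communication.* Hold relay rounds at times $t_k+lh_k$, $l=1,2,\dots$. In each round, every agent sends its neighbours its new tick measurements and the measurements it has newly received. A measurement taken at time $t$ reaches all agents by $t+(n-1)h_k$.

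The last measurement needed in (7) is taken no later than $t_{k+1}-(n+1)h_k$. All agents therefore compute the same $t_{k+1}$ by time $t_{k+1}-2h_k$. They cancel the rounds later than $t_{k+1}-h_k$, and broadcast their velocities at $t_{k+1}$. ∎

**Remark 3.** Theorem 2 bounds the frequency of packets, not their size. If the inertias are known to be constant, absolute positions are unnecessary, since distances in (7) can be taken modulo all common translations.

## IV. A lower bound on the timing

Theorems 1 and 2 give no upper bound on the waiting time, and they use increasingly fine clocks. We now show that simultaneous broadcasts with a long dwell time need very long waits or very precise timing, even when the model is known.

Let $d=1$, and let $\mathbb G$ be a star with centre $0$ and leaves $1,\dots,p$. Take $V_{0j}(r)=\frac12(r-2j)^2$ for $|r-2j|\le\frac12$. Call constant masses *admissible* if $m_0\ge p$ and $m_j\in[\frac14,1]$ for $j\ge1$. Put $y_j=q_j-q_0-2j$, $u=\dot y$ and $\xi=(y,u)\in\mathbb R^{2p}$.

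Broadcasts are simultaneous, with inter-event times chosen from a finite set $\mathcal T$. For $\rho\ge0$, let $\mathcal K_\rho$ be the set of initial $\xi$ for which *some* sequence of intervals from $\mathcal T$, with *some* errors of norm at most $\rho$ in the held values of $u$, keeps $\|\xi(t)\|\le\frac12$ forever. The schedule may depend on the masses and the initial state.

**Theorem 3.** *Let $\beta\ge200$ and $h\ge1$.*

*(a) If $\mathcal T\subset[h,\infty)$ and $|\mathcal T|<\big(\beta/(22\ln\beta)\big)^p$, there are admissible masses for which $\mathcal K_0$ has measure zero. For these masses, the measure of $\mathcal K_\rho$ tends to zero as $\rho\to0$.*

*(b) There is $\mathcal T\subset[h,\infty)$ with $|\mathcal T|\le(77\beta)^p$ such that, for all admissible masses, exact periodic broadcasting with some period in $\mathcal T$ makes $\xi=0$ locally exponentially stable.*

*Proof.* For $\|\xi\|\le\frac12$, equation (1) reduces to
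$$\ddot y=-G(y+\beta\hat u),\qquad G=\operatorname{diag}(1/m_j)+m_0^{-1}\mathbf 1\mathbf 1^\top,$$
where $\hat u$ is the held value of $u$. The eigenvalues $\omega_j^2$ of the symmetric matrix $G$ lie in $[1,5]$.

With exact broadcasts, an interval of length $t$ acts on $\xi$ by a linear map $A_t$. On a mode of frequency $\omega$, with $\theta=\omega t$, this map is
$$\begin{pmatrix}\cos\theta&\omega^{-1}\sin\theta-\beta(1-\cos\theta)\\-\omega\sin\theta&\cos\theta-\beta\omega\sin\theta\end{pmatrix}.\tag{8}$$
The determinant of (8) is $1-\beta\omega\sin\theta$. Therefore
$$\Pi_t:=|\det A_t|=\prod_{j=1}^p|1-\beta\omega_j\sin\omega_jt| .$$

*(a)* Fix $t\ge1$. Let $\omega$ be uniform on $[1,2]$ and put $Y=|1-\beta\omega\sin\omega t|$. We claim that
$$\mathbb P(Y\le a)\le8a/\beta\qquad(a>0).\tag{9}$$
We may assume $a\le\beta/8$. Put $f(\omega)=\sin\omega t-1/(\beta\omega)$. If $Y\le a$, then $|f|\le a/\beta$, and hence $|\sin\omega t|\le\frac12$.

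The set of $\omega\in[1,2]$ with $|\sin\omega t|\le\frac12$ consists of at most $t/\pi+4/3\le2t$ intervals. On each of them,
$$|f'|\ge\tfrac{\sqrt3}{2}t-\tfrac1\beta\ge\tfrac t2 .$$
Each interval thus contributes measure at most $4a/(\beta t)$, which proves (9).

Let $\nu=1-1/\ln\beta$. Integrating the tail bound (9) gives
$$\mathbb E\,Y^{-\nu}\le\frac{(8/\beta)^\nu}{1-\nu}\le\frac{22\ln\beta}{\beta}.$$
For independent uniform $\omega_1,\dots,\omega_p$, it follows that $\mathbb E\sum_{t\in\mathcal T}\Pi_t^{-\nu}<1$. Choose frequencies for which this sum is below one. Then every $\Pi_t$ exceeds one, and so
$$\sum_{t\in\mathcal T}\Pi_t^{-1}<1.\tag{10}$$
Set $m_j=\omega_j^{-2}$. As $m_0\to\infty$, the frequencies of $G$ tend to the chosen ones. Thus (10) holds for some admissible masses.

Each $\mathcal K_\rho$ is compact, and $\bigcap_{\rho>0}\mathcal K_\rho=\mathcal K_0$. Both facts follow from a diagonal argument: pass to a subsequence along which the initial states and each error converge, and each choice from $\mathcal T$ is eventually constant.

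A state in $\mathcal K_0$ is still in $\mathcal K_0$ after the first interval of a successful schedule. Hence $\mathcal K_0\subset\bigcup_{t\in\mathcal T}A_t^{-1}\mathcal K_0$, and
$$\operatorname{vol}\mathcal K_0\le\operatorname{vol}\mathcal K_0\sum_{t\in\mathcal T}\Pi_t^{-1}.$$
By (10), $\operatorname{vol}\mathcal K_0=0$. The sets $\mathcal K_\rho$ are bounded and decrease to $\mathcal K_0$, so their measures tend to zero.

*(b)* Put $\tau=1/(12\beta)$ and $P=\lceil24\pi\beta\rceil\le77\beta$. Take
$$\mathcal T=\{\tau+Nh:\ N=1,\dots,P^p\}.$$
Dirichlet's approximation theorem states that, for any $p$ real numbers, there is an integer $1\le N\le P^p$ such that $N$ times each of them is at distance less than $1/P$ from an integer. Apply it to the numbers $\omega_jh/(2\pi)$.

Every $\omega_jNh$ is then at distance less than $\tau$ from $2\pi\mathbb Z$. Since $1\le\omega_j\le3$, each phase $\theta_j=\omega_j(\tau+Nh)$ lies in $(0,4\tau)$ modulo $2\pi$. Thus $0<\beta\omega_j\sin\theta_j<1$.

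Each block (8) therefore has determinant in $(0,1)$, and satisfies
$$1-\operatorname{tr}+\det=2-2\cos\theta_j>0,$$
$$1+\operatorname{tr}+\det=2+2\cos\theta_j-2\beta\omega_j\sin\theta_j>0 .$$
Its eigenvalues lie inside the unit circle, which proves (b). ∎

The smallest set $\mathcal T$ that serves all admissible masses thus satisfies $\ln|\mathcal T|=(1+o(1))\,p\ln\beta$ as $\beta\to\infty$, uniformly in $p$. In particular, a clock of resolution $\delta$ with waits between $1$ and $H$ can serve all admissible masses only if
$$H\ge\delta\Big(\frac{\beta}{22\ln\beta}\Big)^p .$$

## V. Example

Consider two unit masses on a line with $V(r)=r-1-\ln r$. This potential meets all the assumptions of [3], including a bounded gradient at infinity. Put $z=q_1-q_2>0$, $u=\dot z$ and $w=\hat v_1-\hat v_2$. Then
$$\dot u=-2V'(z)-2\beta w .$$

**The trigger of [3].** Give both agents the same parameter $\sigma\in(0,1)$, and let both broadcast exactly at time zero. Agent $i$ broadcasts again when $|\hat v_i-v_i|$ reaches $\sigma|w|/2$. By conservation of momentum, both errors equal $|u-w|/2$ in absolute value, so the agents broadcast together.

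Let $z(0)>1$ and $u(0)>0$. While $u$ and $w$ are positive, $z$ increases and $\dot u\le-2V'(z(0))<0$. Each event occurs when $u=(1-\sigma)w$, which is still positive. By induction,
$$u(t_k)=(1-\sigma)^ku(0),\qquad t_{k+1}-t_k\le\frac{\sigma(1-\sigma)^ku(0)}{2V'(z(0))}.$$
Infinitely many events therefore occur by time $u(0)/(2V'(z(0)))$.

This contradicts [3, Corollary 1]. The proof there bounds each inter-event time from below by a positive number, but these numbers can be summable. Similar failures of relative thresholds are known in other settings [16].

**The rule (4).** Measure the energy in the centre-of-mass frame, so that $E=u^2/4+V(z)$ and we may take $\kappa=2$. Since $D(e)/e\to1$, condition (C) holds whenever
$$2\beta\big(2\sqrt{E_1}+\bar\varepsilon\big)<1.$$
In that case $\beta|w|<\frac12$ at every event. The held potential $V(z)+\beta wz$ is then strictly convex and tends to infinity at both ends of $(0,\infty)$.

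Every held orbit of $(z,u)$ is therefore periodic or stationary, so all its points are recurrent. The proof of Theorem 1 applies with exact broadcasts and no exceptional initial states.

For instance, take $\beta=0.1$, $z(0)=2$, $u(0)=1$ and $\bar\varepsilon+\gamma\le0.4$. Then $E_1<1$ and (C) holds. The trigger of [3] broadcasts infinitely often by time $1$. With the same control law, the rule (4) achieves $u\to0$ and $z\to1$ with any prescribed dwell times $h_k\ge h>0$.

## VI. Conclusions

For constant or periodic inertia and rounded broadcasts, the flocking law of [3] supports arbitrary dwell times from almost every confined initial state. Only the broadcast times have to be redesigned. For superlinear potentials, or with known model bounds, the network can compute these times using packets that obey the same dwell times. On a star with simultaneous broadcasts and large gain, the number of timing choices needed grows exponentially with the number of agents.

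We have not settled the cases of exact broadcasts on general graphs, nonperiodic inertia, or asynchronous rules that relay no measurements.
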